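\documentclass[9pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3.4cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Pca}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}

\title[Detection limit of empirical two-sample $U$-statistics]{The detection limit of the empirical two-sample $U$-statistics for kernels with bounded conditional densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

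\begin{document}

\begin{abstract}
Under suitable mixing rates, the empirical two-sample $U$-statistic converges in $D([-R,R]\times[0,1])$ if $g(u,X_1)$ and $g(X_1,u)$ have uniformly bounded densities. We show that, for every such kernel $g$, the limit is unaffected by some changes of the marginal law whose Cram\'er--von Mises size is of larger order than $n^{-2/5}$. Tests based on a continuous functional of this process therefore cannot reach the uniform detection rate $n^{-1/2}$. We construct a kernel which attains $n^{-2/5+o(1)}$ for all densities on $[0,1]$ with values in $[1/2,2]$. For such densities with $r$-th derivative bounded by one, $r\geq1$, the optimal exponent is $(r+1)/(2r+3)$.
\end{abstract}

\maketitle

\section{Introduction and main results}

In this paper, we ask how small a change in distribution can be seen in the empirical distribution function of the values $g(Y_i,Y_j)$, $i\leq[nt]<j$, when the kernel $g\colon\R^2\to\R$ is chosen as well as possible. Write $h_s(u,v)=\ind\{g(u,v)\leq s\}$. The empirical two-sample $U$-statistic of a sample $Y=(Y_1,\dots,Y_n)$ is
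\begin{equation}\label{eq:def}
e'_n(Y)(s,t):=\frac1{n^{3/2}}\sum_{i=1}^{[nt]}\sum_{j=[nt]+1}^n\bigg(h_s(Y_i,Y_j)-\binom n2^{-1}\sum_{1\leq i'<j'\leq n}h_s(Y_{i'},Y_{j'})\bigg),
\end{equation}
where $s\in\R$ and $0\leq t\leq1$. Dehling, Giraudo and Sharipov \cite{DGS} proved that this process has a Gaussian limit for stationary mixing data, and deduced the limit laws of a supremum statistic and of an integral statistic. Apart from measurability, they only require of the kernel that $g(u,X_1)$ and $g(X_1,u)$ have uniformly bounded densities. This leaves much freedom, and one may hope that a good kernel detects all changes of size much larger than $n^{-1/2}$, as the Kolmogorov--Smirnov change-point test does. We will show that no kernel does, and that the best possible exponent, for densities on $[0,1]$ with values in $[1/2,2]$, is $2/5$.

Two-sample $U$-processes for change-point problems go back to Cs\"org\H o and Horv\'ath \cite{CH}. Dependent data were treated by Dehling, Fried, Garc\'ia and Wendler \cite{DFGW}, and the associated quantiles by Dehling, Fried and Wendler \cite{DFW}. The power of $U$-statistic change-point tests has been studied by Dehling, Vuk and Wendler \cite{DVuW} and by Dehling, Vogel and Wendler \cite{DVoW}. These works consider given kernels and local alternatives in which a parameter moves. Here the direction of the change is unrestricted and we optimize over the kernel.

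Uniformity over the alternatives has been examined in other settings. Janssen \cite{Jan} showed that a goodness-of-fit test has appreciable local power in only finitely many directions. This does not exclude the rate $n^{-1/2}$ for a distance between distribution functions; see Ermakov \cite{Erm} for the Kolmogorov test. When $g$ is a distance, Maa, Pearl and Bartoszy\'nski \cite{MPB} gave conditions under which equality of the laws of $g$ within and between two samples forces equality of the two marginals. The work closest to ours is that of Betken, Marjanovic and Proksch \cite{BMP}, who made this quantitative for H\"older densities. We know of no earlier lower bound valid for all the kernels of \cite{DGS}, and of no earlier construction of an optimal one.

We now fix the notation. For a finite or infinite sequence $(X_i)$, let $\alpha(k)$ be the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $\ell$, $A\in\sigma(X_i,i\leq\ell)$ and $B\in\sigma(X_i,i\geq\ell+k)$. Let $\beta(k)$ be the supremum over $\ell$ of the total variation distance between the joint law of $(X_i)_{i\leq\ell}$ and $(X_i)_{i\geq\ell+k}$ and the product of their laws. We identify laws with their distribution functions. For a strictly stationary sequence $X=(X_i)_{i\geq1}$ with marginal $F$, the assumptions of \cite{DGS} are the following.
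\begin{enumerate}[label=(A.\arabic*)]
\item\label{A1} For every $u\in\R$, $g(u,X_1)$ has a density bounded by $M$.
\item\label{A2} For every $v\in\R$, $g(X_1,v)$ has a density bounded by $M$.
\item\label{A3} $\sum_kk^p\alpha(k)<\infty$ for some $p>2$.
\item\label{A4} $\sum_kk\beta(k)<\infty$.
\end{enumerate}
Under these assumptions, $e'_n(X):=e'_n(X_1,\dots,X_n)$ converges in distribution in $D([-R,R]\times[0,1])$ to a continuous Gaussian process $W'$, for every $R>0$ \cite[Theorem~1.3]{DGS}. We call $g$ \emph{$M$-admissible} for $F$ if \ref{A1} and \ref{A2} hold, and \emph{admissible} if they hold for some $M$. This forces $F$ to be continuous.

Fix $\tau\in(0,1)$. A sample $Y$ \emph{changes from $F$ to $G$} if $Y_i$ has law $F$ for $i\leq[n\tau]$ and law $G$ for $i>[n\tau]$. We measure the change by
\[
d_1(F,G):=\int|F-G|\,dF\quad\text{or}\quad d_2(F,G):=\Big(\int(F-G)^2\,dF\Big)^{1/2}.
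\]
Note that $d_1\leq d_2\leq\sup|F-G|$. Let $\Pca_0$ be the set of laws on $[0,1]$ with a density between $1/2$ and $2$. For an integer $r\geq1$, let $\Pca_r$ consist of the laws in $\Pca_0$ whose density is of class $C^r$ on $[0,1]$, with $r$-th derivative bounded by $1$. Finally, put
\[
\gamma_0:=\frac25,\qquad\gamma_r:=\frac{r+1}{2r+3}\quad(r\geq1),
\qquad T_R(e):=\sup_{|s|\leq R}\ \sup_{0\leq t\leq1}|e(s,t)|.
\]

\subsection{Invisible changes and an optimal kernel}

The first main result is the lower bound.

\begin{Theorem}\label{thm:lower}
Let $r\geq0$ be an integer, let $0<R<\infty$, and let $X$ be a strictly stationary sequence with marginal $F$ which satisfies \ref{A4}.
\begin{enumerate}
\item Let $g$ be admissible for $F$. On an extension of the probability space, there are strictly stationary sequences $(X^{(n)}_i)_{i\geq1}$ with marginals $G_n=P_n\circ F$, $P_n\in\Pca_r$, such that
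\begin{equation}\label{eq:large}
n^{\gamma_r}d_1(F,G_n)\to\infty,
\end{equation}
while the samples $Y^{(n)}:=(X_1,\dots,X_{[n\tau]},X^{(n)}_{[n\tau]+1},\dots,X^{(n)}_n)$ satisfy
\begin{equation}\label{eq:invisible}
T_R\big(e'_n(Y^{(n)})-e'_n(X)\big)\to0\quad\text{in probability}.
\end{equation}
The coefficients $\alpha(k)$ and $\beta(k)$ of $Y^{(n)}$ do not exceed those of $X$. One may take $R=\infty$ if
\begin{equation}\label{eq:moment}
\iint|g|^{1+\delta}\,dF\,dF<\infty\quad\text{for some }\delta>0.
\end{equation}
\item Suppose that $e'_n$ is computed with a kernel $g_n$, and that all the $g_n$ are $M$-admissible for $F$ with the same $M$. Let $0<\eps_n=o(n^{-\gamma_r})$. Then the same conclusion holds for finite $R$, with \eqref{eq:large} replaced by $d_1(F,G_n)\geq\eps_n$ for all large $n$.
\end{enumerate}
\end{Theorem}

The second main result shows that the exponent $\gamma_r$ is exact, even when both marginals are unknown.

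\begin{Theorem}\label{thm:upper}
For an integer $r\geq0$, consider samples $Y^{(n)}$ of size $n$ which change from $F_n\in\Pca_r$ to $G_n\in\Pca_r$, and whose $\beta$-mixing coefficients satisfy $\sup_n\sum_k\beta_n(k)<\infty$.
\begin{enumerate}
\item There is a kernel $g\colon\R^2\to[-1,1]$, $15$-admissible for every law in $\Pca_0$, such that for every $r$ and all such samples,
\begin{equation}\label{eq:visible}
T_1\big(e'_n(Y^{(n)})\big)\to\infty\quad\text{in probability}
\end{equation}
provided that $d_2(F_n,G_n)\geq n^{-\gamma_r}e^{2\sqrt{\log n}}$ for all large $n$.
\item For every $r$ there are kernels $g_n\colon\R^2\to[-1,1]$, $15$-admissible for every law in $\Pca_0$, for which \eqref{eq:visible} holds for all such samples with $n^{\gamma_r}d_2(F_n,G_n)\to\infty$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
For i.i.d.\ data, $\E\,T_\infty(e'_n(X))$ is bounded by an absolute constant, whatever the kernel (Lemma~\ref{lem:null}). So for independent observations and kernels which may depend on $n$, the second parts of the theorems give the exact order $n^{-\gamma_r}$ of the smallest change that $T_1(e'_n)$ detects uniformly. A fixed kernel must lose an unbounded factor, and need not lose more than $e^{2\sqrt{\log n}}$. We do not determine this factor. The lower bound also holds for the distance $\sup|F-G|$, but we do not claim that it is sharp there.
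\end{Remark}

Two examples indicate the scope of Theorem~\ref{thm:lower}.
\begin{enumerate}
\item It applies to $g_1(u)+g_2(v)$ and $|g_1(u)-g_2(v)|$ when $g_1(X_1)$ and $g_2(X_1)$ have bounded densities. These are the examples of \cite{DGS}, and they include the Hodges--Lehmann kernel $u-v$.
\item Neither density assumption can be dropped. For laws in $\Pca_0$, the kernel $g(u,v)=u$ satisfies \ref{A2} and the kernel $g(u,v)=v$ satisfies \ref{A1}. By Lemma~\ref{lem:power}, both give \eqref{eq:visible} whenever $\sqrt n\sup|F_n-G_n|\to\infty$.
\end{enumerate}

The exponent $2/5$ arises as follows. A perturbation of the density with amplitude $\rho$, oscillating on $N$ cells, has size $\rho/N$. Its coefficients can always be chosen so that its linear effect on the law of $g$ is $O(\rho N^{-3/2})$ and its quadratic effect is $O(\rho^2N^{-1/2})$. Both bounds equal $n^{-1/2}$ when $N=1/\rho=n^{1/5}$. Such a perturbation has a bounded derivative, which explains why $\gamma_0=\gamma_1$. The optimal kernel sees rougher perturbations through their quadratic effect.

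\subsection{Application}

Let $X$ satisfy \ref{A3} and \ref{A4}. By a \emph{regular test} we mean a rule which rejects stationarity when $\Psi(e'_n)>c$, where
\begin{itemize}
\item the kernel is fixed and admissible for the marginal $F$ of $X$;
\item $\Psi$ is a measurable real functional on some $D([-R,R]\times[0,1])$, continuous at every continuous function;
\item $\PP\{\Psi(W')=c\}=0$, and the asymptotic level $\PP\{\Psi(W')>c\}$ is less than $1$.
\end{itemize}
These are the tests whose level follows from \cite[Theorem~1.3]{DGS} and the continuous mapping theorem.

\begin{Corollary}\label{cor:level}
Let $X$ satisfy \ref{A3} and \ref{A4}, and let $r\geq0$. For every regular test there are samples as in Theorem~\ref{thm:lower}(1), satisfying \eqref{eq:large}, along which the power converges to the asymptotic level. If \eqref{eq:moment} holds, they can be chosen so that, for every finite measure $\mu$, the statistic $\sup_t\int_\R e'_n(s,t)^2\,d\mu(s)$ also has the same limit law as under stationarity.
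\end{Corollary}

\begin{Corollary}\label{cor:iff}
Let $X$ be i.i.d.\ with the uniform law $F$ on $[0,1]$, let $r\geq0$ and let $d\in\{d_1,d_2\}$. The following are equivalent for $\gamma>0$.
\begin{enumerate}
\item Some regular test has power tending to $1$ along every sequence of samples of independent observations which change from $F$ to $G_n\in\Pca_r$, with $d(F,G_n)\geq n^{-\gamma}$ for large $n$.
\item $\gamma<\gamma_r$.
\end{enumerate}
\end{Corollary}

\section{Proof}

From now on, $c$ and $C$ are positive constants which depend at most on $r$ and $\tau$. We write $\nu(\phi)$ for $\int\phi\,d\nu$. Let $H_{F,G}(s):=(F\otimes G)(h_s)$ and $\Delta:=G-F$. Both theorems rest on estimates of
\begin{equation}\label{eq:signal}
S_{g,R}(F,G):=\sup_{|s|\leq R}\max\big\{|(F\otimes\Delta)(h_s)|,\ |(\Delta\otimes G)(h_s)|\big\}.
\end{equation}
The two integrals are $H_{F,G}(s)-H_{F,F}(s)$ and $H_{G,G}(s)-H_{F,G}(s)$. There are four steps.
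\begin{enumerate}
\item We split the effect of a perturbation of $F$ into a linear and a quadratic part, and make both small by sampling from a conditioned Gaussian measure.
\item We couple the changed sample with the stationary one, which gives Theorem~\ref{thm:lower}.
\item We find linear forms and one quadratic form in $\Delta$ which control $d_2(F,G)$ at a given scale.
\item We store these forms in the binary digits of an admissible kernel, which gives Theorem~\ref{thm:upper}.
\end{enumerate}
It will be convenient to rewrite \eqref{eq:def} as
\begin{equation}\label{eq:cij}
e'_n(Y)(s,t)=\frac1{n^{3/2}}\sum_{i<j}c_{ij}(t)h_s(Y_i,Y_j),\qquad
c_{ij}(t):=\ind\{i\leq[nt]<j\}-\frac{[nt](n-[nt])}{\binom n2}.
\end{equation}
We have $|c_{ij}(t)|\leq1$ and $\sum_{i<j}c_{ij}(t)=0$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Since $\Pca_1\subset\Pca_0$ and $\gamma_1=\gamma_0$, we may assume that $r\geq1$. We begin with the deterministic statement.

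\begin{Proposition}\label{prop:lower}
Let $g$ be $M$-admissible for $F$ and let $R<\infty$. For each $N\geq2$ there is $P\in\Pca_r$, with $|P'-1|\leq N^{-r}$ on $[0,1]$, such that $G=P\circ F$ satisfies
\[
d_1(F,G)\geq cN^{-r-1},\qquad S_{g,R}(F,G)\leq\omega_NN^{-r-3/2}.
\]
Here $\omega_N\leq C(1+MR)$, and $\omega_N\to0$ for fixed $g$, $F$ and $R$. Under \eqref{eq:moment}, the two displayed inequalities also hold for $R=\infty$, with some $\omega_N\to0$.
\end{Proposition}

\subsubsection{Decomposition of the effect of a perturbation}

Fix a non-zero $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$, $|\chi|\leq1$ and $|\chi^{(r)}|\leq1$. For $\xi\in[-1,1]^N$, let $P$ have the density
\[
1+N^{-r}\sum_{i=1}^N\xi_i\chi(Nx-i+1),\qquad0\leq x\leq1.
\]
Then $P\in\Pca_r$. Let $G=P\circ F$. Since $F(X_1)$ is uniformly distributed,
\begin{equation}\label{eq:size}
d_1(F,G)=N^{-r-2}\|\xi\|_1\int_0^1\Big|\int_0^x\chi\Big|\,dx.
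\end{equation}
The functions $u_i:=\sqrt N\|\chi\|_2^{-1}\chi(NF-i+1)$ are orthonormal in $L^2(F)$, and $\Delta$ has the density $\|\chi\|_2N^{-r-1/2}\sum_i\xi_iu_i$ with respect to $F$. Define
\[
h_{1,s}(x):=\int h_s(x,y)\,dF(y),\qquad h_{2,s}(y):=\int h_s(x,y)\,dF(x),\qquad\theta:=H_{F,F}.
\]
For $a=1,2$, let $v_a(s)\in\R^N$ have the coordinates $F(h_{a,s}u_i)$. Let $A_s$ be the matrix with entries $(F\otimes F)(h_s\cdot u_i\otimes u_j)$. From $\Delta\otimes G=\Delta\otimes F+\Delta\otimes\Delta$ we get
\begin{equation}\label{eq:split}
S_{g,R}(F,G)\leq N^{-r-1/2}\max_{a=1,2}\sup_{|s|\leq R}|\langle\xi,v_a(s)\rangle|+N^{-2r-1}\sup_{s\in\R}|\langle\xi,A_s\xi\rangle|.
\end{equation}
Denoting the Hilbert--Schmidt norm by $\|\cdot\|_{\HS}$, put
\[
\ell_N:=\sum_{a=1}^2\Big(|v_a(0)|+\operatorname{length}\big(v_a|_{[-R,R]}\big)\Big),\qquad a_N:=\sup_{s\in\R}\|A_s\|_{\HS}.
\]

\begin{Lemma}\label{lem:length}
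We have $a_N\leq1$ and $a_N\to0$. If $R<\infty$, then $\ell_N\leq2+4MR$ and $\ell_N\to0$. If $R=\infty$ and \eqref{eq:moment} holds, then $\ell_N$ is finite and tends to $0$.
\end{Lemma}

\begin{proof}
Let $\Pi_N$ be the orthogonal projection onto the span of the $u_i$. Because $\int\chi=0$, we have $\Pi_N(\phi\circ F)\to0$ for every continuous $\phi$ on $[0,1]$. The functions $\phi\circ F$ are dense in $L^2(F)$. Hence $\Pi_N\to0$ strongly, and so does $\Pi_N\otimes\Pi_N$. Now $\|A_s\|_{\HS}=\|(\Pi_N\otimes\Pi_N)h_s\|_2\leq1$. The family $(h_s)$ is totally bounded in $L^2(F\otimes F)$, since $\|h_s-h_{s'}\|_2^2=|\theta(s)-\theta(s')|$. Therefore $a_N\to0$.

By admissibility, $0\leq h_{a,s'}-h_{a,s}\leq M(s'-s)$ for $s<s'$. So $s\mapsto h_{a,s}$ is a Lipschitz curve in the Hilbert space $L^2(F)$, and is the integral of its derivative $k_{a,s}$. For almost every $s$ we have $0\leq k_{a,s}\leq M$ and $F(k_{a,s})=\theta'(s)$. Thus
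\[
\ell_N=\sum_{a=1}^2\Big(\|\Pi_Nh_{a,0}\|_2+\int_{-R}^R\|\Pi_Nk_{a,s}\|_2\,ds\Big),\qquad\|k_{a,s}\|_2\leq\sqrt{M\theta'(s)}\leq M.
\]
Under \eqref{eq:moment}, the Cauchy--Schwarz inequality with the weight $(1+|s|)^{1+\delta}$ shows that $\sqrt{\theta'}$ is integrable on $\R$. In both cases we conclude by dominated convergence.
\end{proof}

\subsubsection{Control of the linear part}

Let $\Gamma$ be the standard Gaussian measure on $\R^N$. The next lemma combines chaining with \v Sid\'ak's inequality. This is a familiar route to small ball estimates, and it is the method of Nazarov's bound on the length of a curve whose convex hull contains a sphere \cite[Appendix]{GW}.

\begin{Lemma}\label{lem:ball}
There is a closed symmetric convex set $K\subset[-1,1]^N$ with $\Gamma(K)\geq e^{-C_1N}$, $C_1$ an absolute constant, such that
\begin{equation}\label{eq:linear}
\max_{a=1,2}\sup_{|s|\leq R}|\langle\xi,v_a(s)\rangle|\leq14\ell_N/N\qquad\text{for all }\xi\in K.
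\end{equation}
\end{Lemma}

\begin{proof}
Join the origin to $v_1(0)$ and $v_2(0)$ by segments, and run along each piece in both directions. This gives a $2\ell_N$-Lipschitz curve $w\colon[0,1]\to\R^N$, with $w(0)=0$, which passes through all the $v_a(s)$, $|s|\leq R$. For $k\geq0$ and $1\leq i\leq2^k$, put $z_{k,i}:=w(i2^{-k})-w((i-1)2^{-k})$ and $x_k:=2^k/N$. Let $K$ be the set of $\xi\in[-1,1]^N$ such that
\[
|\langle\xi,z_{k,i}\rangle|\leq\frac{2\ell_N}N\min\{x_k,1/x_k\}^{1/2}\qquad\text{for all }k,i.
\]
Every point of the curve is the sum of at most one $z_{k,i}$ for each $k$, and $\sum_k\min\{x_k,1/x_k\}^{1/2}\leq7$. This proves \eqref{eq:linear}.

We have $|z_{k,i}|\leq2\ell_N2^{-k}$. So the slab indexed by $(k,i)$ has half-width at least $x_k^{3/2}$ if $x_k\leq1$, and at least $x_k^{1/2}$ otherwise. Its Gaussian measure is accordingly at least $x_k^{3/2}/3$, or at least $\exp(-2e^{-x_k/2})$. The cube is the intersection of $N$ slabs of measure at least $1/2$. Proposition~\ref{prop:gauss}(1) gives
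\[
-\frac1N\log\Gamma(K)\leq\log2+\sum_{x_k\leq1}x_k\log(3x_k^{-3/2})+\sum_{x_k>1}2x_ke^{-x_k/2}.
\]
The right side is bounded independently of $N$, since $(x_k)$ is geometric with ratio $2$.
\end{proof}

\subsubsection{Control of the quadratic part}

Let $\xi$ have the law $\Gamma(\,\cdot\mid K)$. The set $\{\|\xi\|_1\leq c_1N\}$ has volume $(2c_1N)^N/N!\leq(2ec_1)^N$. Hence, for a small absolute constant $c_1$,
\begin{equation}\label{eq:l1}
\PP\{\|\xi\|_1\leq c_1N\}\leq(2ec_1e^{C_1})^N\leq1/4.
\end{equation}
The vector $\xi$ is centered. Proposition~\ref{prop:gauss}(2), applied to linear functions, shows that the eigenvalues of its covariance matrix $\Sigma$ are at most $1$. Applying the same inequality to quadratic functions, we obtain
\[
|\E\langle\xi,A_s\xi\rangle|=|\operatorname{tr}(A_s\Sigma)|\leq a_N\sqrt N,\qquad
\operatorname{Var}\langle\xi,A_s\xi\rangle\leq\E|(A_s+A_s^{\top})\xi|^2\leq4.
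\]
Let $m:=\lceil N^{2/3}\rceil$. As $\theta$ is continuous, there are $-\infty=s_0<\dots<s_m=\infty$ with $\theta(s_k)=k/m$. By Chebyshev's inequality and a union bound,
\[
\max_{1\leq k\leq m}|\langle\xi,A_{s_k}\xi\rangle|\leq a_N\sqrt N+4\sqrt m
\]
with probability at least $3/4$. In view of \eqref{eq:l1}, we can fix $\xi\in K$ which satisfies this inequality and $\|\xi\|_1\geq c_1N$.

We have $|\sum_i\xi_iu_i|\leq C\sqrt N$, and $h_s$ is non-decreasing in $s$. So $|\langle\xi,(A_{s_k}-A_s)\xi\rangle|\leq CN/m$ for $s_{k-1}\leq s\leq s_k$, and
\[
\sup_{s\in\R}|\langle\xi,A_s\xi\rangle|\leq\sqrt N\,(a_N+CN^{-1/6}).
\]
Insert this and \eqref{eq:linear} into \eqref{eq:split}. Since $r\geq1$, we have $N^{-2r-1/2}\leq N^{-r-3/2}$. Together with \eqref{eq:size} and Lemma~\ref{lem:length}, this proves Proposition~\ref{prop:lower}, with $\omega_N=14\ell_N+a_N+CN^{-1/6}$.

\subsubsection{Negligibility of the change}

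Put $\nu_n:=n^{1/(2r+3)}$, so that $\nu_n^{r+3/2}=\sqrt n$ and $\nu_n^{r+1}=n^{\gamma_r}$. We apply Proposition~\ref{prop:lower} with $N=N_n$. Only large $n$ matter.

For part (1), let $\bar\omega_n:=\sup\{\omega_N:N\geq\nu_n/\log n\}$ and
\[
N_n:=\Big\lceil\nu_n\max\big\{1/\log n,\ \bar\omega_n^{1/(2r+3)}\big\}\Big\rceil.
\]
Then $N_n=o(\nu_n)$, which gives \eqref{eq:large}, and $\sqrt n\,S_{g,R}(F,G_n)\leq\bar\omega_n^{1/2}\to0$. For part (2), let $N_n:=[(c/\eps_n)^{1/(r+1)}]$, with the constant $c$ of the proposition. Then $d_1(F,G_n)\geq\eps_n$ and $N_n/\nu_n\to\infty$. In both cases, writing $g$ for the kernel used at stage $n$, we have $dG_n=(1+f_n)\,dF$ with
\begin{equation}\label{eq:small}
|f_n|\leq\rho:=n^{-2/11}\ \text{ for large }n,\qquad\sqrt n\,S_{g,R}(F,G_n)\to0.
\end{equation}
Indeed, $N_n^{-r}\leq n^{-1/5}(\log n)^r$ for large $n$.

Let $(U_i)$ and $(V_i)$ be i.i.d.\ sequences, independent of each other and of $X$. The $U_i$ are uniform on $[0,1]$, and the law of $V_i$ is proportional to $f_n^+\,dF$. Define
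\[
X_i^{(n)}:=V_i\ \text{ if }U_i<f_n^-(X_i),\qquad X_i^{(n)}:=X_i\ \text{ otherwise}.
\]
Since $F(f_n^+)=F(f_n^-)$, the law of $X_i^{(n)}$ is $G_n$. The sequence $Z_i:=(X_i,U_i,V_i)$ is strictly stationary and has the mixing coefficients of $X$, by Proposition~\ref{prop:mixing}(2). This gives the assertion on the mixing coefficients of $Y^{(n)}$. Put $\zeta(x,u,v):=\ind\{u\leq\rho\}$. Then $X^{(n)}_i=X_i$ whenever $\zeta(Z_i)=0$.

\begin{Lemma}\label{lem:conc}
Let $\mathcal W_n$ be a set of at most $n^3$ arrays $(w_{ij})_{1\leq i<j\leq n}$ of measurable functions with $|w_{ij}(z,z')|\leq\max\{\zeta(z),\zeta(z')\}$. Let $\bar w_{ij}$ be the mean of $w_{ij}$ at two independent copies of $Z_1$. Then
\[
n^{-3/2}\max_{w\in\mathcal W_n}\Big|\sum_{i<j}\big(w_{ij}(Z_i,Z_j)-\bar w_{ij}\big)\Big|\to0\quad\text{in probability}.
\]
\end{Lemma}

\begin{proof}
Let $q:=\lceil n^{1/3}\rceil$, and give the index $i$ the color $\lceil i/q\rceil$ modulo $3$. Assign each pair $i<j$ to a color which neither $i$ nor $j$ carries. It suffices to treat the pairs assigned to one color.

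The indices which do not carry this color form $m\leq2n/q$ runs of length at most $2q$, separated by gaps of length $q$. By Proposition~\ref{prop:mixing}(1), the joint law of the runs is within $m\beta(q)\leq2q^2\beta(q)$ of the product law. This tends to $0$ by \ref{A4} and the monotonicity of $\beta$. We may therefore assume that the runs are independent.

Pairs within one run contribute at most $4nq$. For runs $a<b$, let $\Lambda_{ab}$ be the sum of $w_{ij}(Z_i,Z_j)$ over the assigned pairs with $i$ in run $a$ and $j$ in run $b$. Its mean is the corresponding sum of the $\bar w_{ij}$. Moreover, $|\Lambda_{ab}|\leq2q\sum_i\zeta(Z_i)$, where $i$ ranges over both runs and the $\zeta(Z_i)$ are independent Bernoulli variables of mean $\rho$. Hence
\[
|\Lambda_{ab}|\leq8q^2,\qquad\E\Lambda_{ab}^2\leq64q^3(\rho+q\rho^2).
\]
Following Hoeffding \cite{Hoe}, we split the sum into sums of independent terms: for each residue of $a+b$ modulo $m$, the corresponding $\Lambda_{ab}$ are independent. By Proposition~\ref{prop:indep}(1), each of these $m$ sums is within
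\[
C\sqrt{mq^3(\rho+q\rho^2)\log n}+Cq^2\log n
\]
of its mean, except with probability $2n^{-5}$. So with probability at least $1-2/n$, for all $w\in\mathcal W_n$,
\[
\Big|\sum_{a<b}(\Lambda_{ab}-\E\Lambda_{ab})\Big|\leq Cn^{3/2}\sqrt{(\rho+q\rho^2)\log n}+Cnq\log n.
\]
This is $o(n^{3/2})$, because $q\rho^2=O(n^{-1/33})$.
\end{proof}

Write $Y=Y^{(n)}$. By \eqref{eq:cij}, it remains to show that
\[
\Xi(s,t):=\sum_{i<j}c_{ij}(t)\big(h_s(Y_i,Y_j)-h_s(X_i,X_j)\big)
\]
is $o_{\PP}(n^{3/2})$, uniformly in $|s|\leq R$ and $t$. Choose $-R=s_0\leq\dots\leq s_n=R$ with $\theta(s_k)-\theta(s_{k-1})\leq1/n$, and put $\delta_k:=h_{s_k}-h_{s_{k-1}}$. For $s_{k-1}\leq s\leq s_k$,
\[
|\Xi(s,t)|\leq|\Xi(s_k,t)|+\sum_{i<j}\zeta_{ij}\delta_k(Y_i,Y_j)+\sum_{i<j}\zeta_{ij}\delta_k(X_i,X_j),
\]
where $\zeta_{ij}:=\max\{\zeta(Z_i),\zeta(Z_j)\}$. As $k$ and $[nt]$ vary, the right side involves $O(n^2)$ arrays of the type considered in Lemma~\ref{lem:conc}. In the first term $|\bar w_{ij}|\leq2S_{g,R}(F,G_n)$. In the other two $\bar w_{ij}\leq4/n$, since $1+f_n\leq2$. Consequently
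\[
T_R(\Xi)\leq n^2S_{g,R}(F,G_n)+4n+o_{\PP}(n^{3/2}).
\]
By \eqref{eq:small}, this gives \eqref{eq:invisible}, and Theorem~\ref{thm:lower} is proved.

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\bar r:=\max\{r,1\}$. A function on $[0,1)$ or $[0,1)^2$ \emph{has level $m$} if it is constant on the half-open dyadic intervals, or squares, of side $2^{-m}$. A \emph{step function} is a function which has some level. Put
\[
J_0:=[0,1/2),\qquad J_1:=[1/2,1),\qquad Q_0:=J_0^2\cup J_1^2.
\]
A \emph{test system} is a pair $(\Phi,\kappa)$ with the following properties.
\begin{itemize}
\item $\Phi$ is a finite family of non-zero real step functions, each supported in $J_0$ or in $J_1$, with $\sum_{\phi\in\Phi}\|\phi\|_\infty\leq1$.
\item $\kappa$ is a symmetric real step function on $[0,1)^2$ with $|\kappa|\leq1$.
\end{itemize}
Its \emph{response} to $\Delta=G-F$ is
\[
\eta:=\max_{\phi\in\Phi}|\Delta(\phi)|+|(\Delta\otimes\Delta)(\kappa\ind_{Q_0})|.
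\]

\subsubsection{A test system for each scale}

The case $r=0$ of the next proposition approximates a diagonal matrix by one of low rank, by means of Gauss sums. The idea comes from the work of Ismagilov \cite{Ism} and Gluskin \cite{Glu} on the widths of Sobolev classes.

\begin{Proposition}\label{prop:system}
For each integer $L\geq1$ there is a test system such that, for all $r\geq0$ and all $F,G\in\Pca_r$,
\[
d_2(F,G)\leq C\big(2^{L/2}\eta+2^{-L(\bar r+1)}\big).
\]
\end{Proposition}

\begin{proof}
We will list real step functions whose sup norms have a sum bounded by an absolute constant, and give a bounded symmetric $\kappa$. The test system is obtained by restricting each listed function to $J_0$ and to $J_1$, discarding zero functions, and dividing everything by an absolute constant.

Let $D(x):=G(x)-F(x)$ and $D_l(x):=D(2^{-l}[2^lx])$. Let $B_l^2:=\sum_I\Delta(I)^2$, the sum being over the dyadic intervals of length $2^{-l}$. The function $D_l-D_{l-1}$ vanishes on each such interval which is a left half of its parent. On a right half, it equals the $\Delta$-measure of the left half. In $L^2[0,1]$ we thus have
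\begin{equation}\label{eq:levels}
D_0=0,\qquad\|D_l-D_{l-1}\|_2\leq2^{-l/2}B_l,\qquad D_l\to D,\qquad d_2(F,G)\leq\sqrt2\,\|D\|_2.
\end{equation}

\emph{Levels $1\leq l\leq L$.} List the functions $2^{-l}2^{-(L-l)/4}W$, where $W$ runs over the $2^l$ Walsh functions of level $l$. By Parseval's identity,
\[
B_l^2=2^{-l}\sum_W\Delta(W)^2\leq\big(C2^l2^{(L-l)/4}\eta\big)^2.
\]
Summing in \eqref{eq:levels}, we obtain
\begin{equation}\label{eq:coarse}
\Big(2^{-L}\sum_{i=0}^{2^L}D(i2^{-L})^2\Big)^{1/2}=\|D_L\|_2\leq C2^{L/2}\eta.
\end{equation}

This settles the case $r\geq1$. The claim is trivial if $2^L<r$. Otherwise, on each interval of the grid $2^{-L}\mathbb Z$, compare $D$ with its Lagrange interpolant at $r+1$ consecutive nodes of $[0,1]$ which include the endpoints of that interval. Since $|D^{(r+1)}|\leq2$, we get $\|D\|_2\leq C(\|D_L\|_2+2^{-L(r+1)})$. The rest of the proof deals with $r=0$.

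\emph{Levels $L<l\leq2L$.} Let $\mathcal I$ be the set of dyadic intervals of length $2^{-l}$ with $L<l\leq2L$, and put $b_I:=2^{-(l-L)/4}$ for such an interval. Then $\sum_Ib_I\ind_I\leq6$. Choose a prime $p$ between $2^{L+1}$ and $2^{L+2}$. As $|\mathcal I|\leq p^2$, we can attach to the intervals distinct pairs $(x_I,y_I)$ of residues modulo $p$. Define
\[
z_I(k):=\exp\big(2\pi\mathrm i(x_Ik^2+y_Ik)/p\big),\qquad\lambda_{I,I'}:=\frac1p\sum_{k=1}^pz_I(k)\overline{z_{I'}(k)}.
\]
We have $\lambda_{I,I}=1$. For $I\neq I'$, the sum is either a quadratic Gauss sum or zero, so $|\lambda_{I,I'}|\leq p^{-1/2}$. Put
\[
\psi_k:=\sum_{I\in\mathcal I}b_Iz_I(k)\ind_I,\qquad
\kappa(x,y):=\sqrt p\sum_{I\neq I'}b_Ib_{I'}\operatorname{Re}(\lambda_{I,I'})\ind_I(x)\ind_{I'}(y).
\]
Then $|\psi_k|\leq6$, the function $\kappa$ is symmetric, and $|\kappa|\leq36$. Add to the list the real and imaginary parts of $\psi_k/p$, $1\leq k\leq p$. We have the identity
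\[
\sum_{I\in\mathcal I}b_I^2\ind_I(x)\ind_I(y)=\frac1p\sum_{k=1}^p\operatorname{Re}\big(\psi_k(x)\overline{\psi_k(y)}\big)-\frac{\kappa(x,y)}{\sqrt p}.
\]
Each square $I\times I$ lies in $Q_0$. Integrating over $Q_0$ against $\Delta\otimes\Delta$ therefore gives
\[
\sum_{l=L+1}^{2L}2^{-(l-L)/2}B_l^2=\frac1p\sum_{k=1}^p\sum_{a=0}^1|\Delta(\psi_k\ind_{J_a})|^2-\frac{(\Delta\otimes\Delta)(\kappa\ind_{Q_0})}{\sqrt p}\leq C\big(p^2\eta^2+p^{-1/2}\eta\big).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:middle}
\sum_{l=L+1}^{2L}2^{-l/2}B_l\leq C\big(2^{L/2}\eta+2^{-3L/4}\sqrt\eta\big)\leq C\big(2^{L/2}\eta+4^{-L}\big).
\end{equation}
The last step holds because $2^{-3L/4}\sqrt\eta$ is the geometric mean of $2^{L/2}\eta$ and $4^{-L}$.

\emph{Levels $l>2L$.} The bound $|\Delta(I)|\leq2|I|$ gives $\sum_{l>2L}2^{-l/2}B_l\leq2\cdot4^{-L}$. Combining this with \eqref{eq:levels}, \eqref{eq:coarse} and \eqref{eq:middle} completes the proof.
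\end{proof}

\subsubsection{Construction of the kernel}

We first replace a bounded function by a sign, by means of a standard random rounding.

\begin{Lemma}\label{lem:round}
Let $\pi\colon[0,1)^2\to[-1,1]$ have level $m$ and let $\eps>0$. There is a step function $\sigma\colon[0,1)^2\to\{-1,1\}$, symmetric if $\pi$ is, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every $x$, the averages of $(\sigma-\pi)(x,\cdot)$ and $(\sigma-\pi)(\cdot,x)$ over each dyadic interval of length $2^{-m}$ lie in $[-\eps,\eps]$.
\item If $\Theta$ has level $m$, $u$ and $v$ are measurable, and all three are bounded by $1$, then
\[
\Big|\iint(\sigma-\pi)(x,y)\,\Theta(x,y)u(x)v(y)\,dx\,dy\Big|\leq\eps.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $B=2^{m'}$ with $m'>m$. On the dyadic squares of side $1/B$, let $\sigma$ take independent random signs with mean $\pi$. In the symmetric case, do this on and above the diagonal, and reflect. The signs in any one row or column are independent. By Hoeffding's inequality \cite{Hoe}, (a) fails with probability at most $4B2^m\exp(-\eps^2B2^{-m}/2)$.

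The integral in (b) is trilinear in $(\Theta,u,v)$, and depends only on the averages of $u$ and $v$ over dyadic intervals of length $1/B$. It is thus enough to check $2^{4^m}4^B$ triples with values $\pm1$. For each triple, the integral is a sum of at most $B^2$ independent centered terms bounded by $4/B^2$. So (b) fails with probability at most $2^{4^m}4^B\cdot2\exp(-\eps^2B^2/32)$. Both bounds tend to $0$ as $m'\to\infty$.
\end{proof}

\begin{Proposition}\label{prop:kernel}
Let $(\Phi_j,\kappa_j)$, $j\geq1$, be test systems with responses $\eta_j$, and let $\delta_j>0$. There is a Borel kernel $g\colon\R^2\to[-1,1]$, $15$-admissible for every law in $\Pca_0$, such that
\[
\eta_j\leq C4^j\big(S_{g,1}(F,G)+\delta_j\big)\qquad\text{for all }j\geq1\text{ and }F,G\in\Pca_0.
\]
\end{Proposition}

\begin{proof}
\emph{Definition of $g$.} Let $\eps_0:=1$, and choose $\eps_j>0$ with $\sum_{b\geq1}\eps_b\leq1$ and $\sum_{b\geq j}\eps_b\leq\delta_j$ for all $j\geq1$. For $a=0,1$, partition $J_a$ into dyadic intervals $J_{a,j}$ of length $2^{-j-1}$, $j\geq1$. The set $Q_0$ and the sets
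\[
Q_j:=(J_{0,j}\times J_1)\cup(J_{1,j}\times J_0),\qquad j\geq1,
\]
form a partition of $[0,1)^2$. We will store the $\kappa_j$ on $Q_0$, and $\Phi_j$ on $Q_j$.

To each $\phi\in\Phi_j$ attach a word $\mathbf w_\phi$ in the letters $\pm1$, whose length $b_\phi$ satisfies
\begin{equation}\label{eq:kraft}
2^{-j-1}\|\phi\|_\infty<2^{-b_\phi}\leq2^{-j}\|\phi\|_\infty.
\end{equation}
In particular $b_\phi\geq j$. The sum of $2^{-b_\phi}$ over all $j$ and all $\phi\in\Phi_j$ is at most $1$. By the converse of Kraft's inequality, the words can be chosen so that none is a prefix of another.

For each $j\geq0$, we define step functions $\pi_{j,b}$ and signs $\sigma_{j,b}$ on $[0,1)^2$ by induction on $b\geq1$. Put $\pi_{0,b}:=2^{-b}\kappa_b$. For $j\geq1$, put
\[
\pi_{j,b}(x,y):=\begin{cases}\phi(y)/\|\phi\|_\infty&\text{if }(\sigma_{j,1},\dots,\sigma_{j,b-1})(x,y)=\mathbf w_\phi\text{ for some }\phi\in\Phi_j,\\0&\text{otherwise}.\end{cases}
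\]
Let $\sigma_{j,b}$ be given by Lemma~\ref{lem:round}, applied to $\pi_{j,b}$ with $\eps=\eps_j\eps_b$. We take $m$ so large that $\pi_{j,b}$, $\ind_{Q_j}$, $\sigma_{j,1},\dots,\sigma_{j,b-1}$ and, if $j\geq1$, the members of $\Phi_j$ all have level $m$. The $\sigma_{0,b}$ are symmetric. Define
\[
g:=\frac12+\sum_{b\geq1}2^{-b-1}\sigma_{0,b}\ \text{ on }Q_0,\qquad g:=-\frac12+\sum_{b\geq1}2^{-b-1}\sigma_{j,b}\ \text{ on }Q_j,\ j\geq1,
\]
and extend $g$ periodically to $\R^2$. Thus $g$ takes values in $[0,1]$ on $Q_0$, and in $[-1,0]$ on the other $Q_j$.

\emph{Admissibility.} Fix $x$, an index $j\geq0$ and a word $\mathbf w$ of length $b$. Let $E$ be the section of $Q_j$ at $x$. Let $p_k$ be the supremum of $|\pi_{j,k}|$ on the set where the first $k-1$ signs $\sigma_{j,\cdot}$ agree with $\mathbf w$. Then $\sum_{k\leq b}p_k\leq1$. Indeed, $p_k\leq2^{-k}$ if $j=0$, while for $j\geq1$ at most one $p_k$ is non-zero, by the prefix property. Using Lemma~\ref{lem:round}(a) $b$ times, we get
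\[
\big|\{y\in E:(\sigma_{j,1},\dots,\sigma_{j,b})(x,y)=\mathbf w\}\big|\leq|E|\prod_{k=1}^b\frac{1+p_k+\eps_k}2\leq e^22^{-b}|E|.
\]
Summing over $j$, we see that the image of Lebesgue measure under $g(x,\cdot)$ has no atoms, and gives mass at most $e^2|I|$ to each dyadic interval $I$. So it has a density bounded by $e^2$. The same argument applies to $g(\cdot,y)$. Since $2e^2<15$, the kernel is $15$-admissible for every law in $\Pca_0$. It also follows that $g$ is almost nowhere a dyadic rational, so the signs can be recovered almost everywhere from its binary digits.

Now fix $F,G\in\Pca_0$ and write $S=S_{g,1}(F,G)$. We will use two facts.
\begin{enumerate}[label=(\roman*)]
\item For an interval $I\subset[-1,1]$, the integrals of $\ind\{g\in I\}$ against $F\otimes\Delta$ and $\Delta\otimes G$ are at most $2S$ in absolute value.
\item Consider an integral of $\sigma_{j,b}\Theta$ against $F\otimes\Delta$ or $\Delta\otimes\Delta$, where $|\Theta|\leq1$ and $\Theta$ has the level $m$ used to define $\sigma_{j,b}$. Replacing $\sigma_{j,b}$ by $\pi_{j,b}$ changes it by at most $4\eps_j\eps_b$. This is Lemma~\ref{lem:round}(b), since the densities are bounded by $2$.
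\end{enumerate}

\emph{The quadratic forms.} Almost everywhere, $\sigma_{0,j}\ind_{Q_0}$ is a signed sum of $2^j$ indicators $\ind\{g\in I\}$. It is symmetric, so its integral against $\Delta\otimes\Delta$ equals its integral against $\Delta\otimes G-F\otimes\Delta$. By (i) and (ii),
\begin{equation}\label{eq:readquad}
2^{-j}|(\Delta\otimes\Delta)(\kappa_j\ind_{Q_0})|\leq2^{j+2}S+4\delta_j.
\end{equation}

\emph{The linear forms.} Let $\phi\in\Phi_j$ be supported in $J_a$. Write $\mathbf w_\phi=(w_1,\dots,w_b)$, and for $i\geq1$ put
\[
\Theta_i:=\ind_{Q_i}\prod_{k=1}^b\frac{1+w_k\sigma_{i,k}}2.
\]
Almost everywhere, $\sum_{i\geq1}\Theta_i\sigma_{i,b+1}=\ind\{g\in I^+\}-\ind\{g\in I^-\}$, where $I^+$ and $I^-$ are the halves of a dyadic subinterval of $[-1,0]$. By (i), its integral against $F\otimes\Delta$ is at most $4S$ in absolute value.

Replace each $\sigma_{i,b+1}$ by $\pi_{i,b+1}$. By (ii), the total error is at most $4\eps_{b+1}\leq4\delta_j$. Only the term $i=j$ remains, and it equals $\Theta_j\phi(y)/\|\phi\|_\infty$. Next, replace $\sigma_{j,k}$ by $\pi_{j,k}$ in $\Theta_j$, successively for $k=b,b-1,\dots,1$. By the prefix property, $\pi_{j,k}$ vanishes wherever the first $k-1$ factors are non-zero. So each step turns one factor into $1/2$, and the total error is at most $4\eps_j\leq4\delta_j$. We arrive at
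\[
\frac{2^{-b}}{\|\phi\|_\infty}F(J_{1-a,j})\,|\Delta(\phi)|\leq4S+8\delta_j.
\]
By \eqref{eq:kraft} and $F(J_{1-a,j})\geq2^{-j-2}$, the coefficient of $|\Delta(\phi)|$ is at least $4^{-j}/8$. With \eqref{eq:readquad}, this proves the proposition.
\end{proof}

Given positive integers $L_j$, apply Proposition~\ref{prop:kernel} to the corresponding systems of Proposition~\ref{prop:system}, with $\delta_j=4^{-j}2^{-L_j^2}$. The resulting kernel satisfies
\begin{equation}\label{eq:stability}
d_2(F,G)\leq C\big(4^j2^{L_j/2}S_{g,1}(F,G)+2^{-L_j(\bar r+1)}\big)
\end{equation}
for all $j\geq1$, $r\geq0$ and $F,G\in\Pca_r$.

\subsubsection{Divergence of the process}

\begin{Lemma}\label{lem:power}
Let $Y^{(n)}$ change from $F_n$ to $G_n$, with $\sup_n\sum_k\beta_n(k)<\infty$. Let $g_n$ be arbitrary measurable kernels such that $\sqrt n\,S_{g_n,1}(F_n,G_n)\to\infty$. Then \eqref{eq:visible} holds.
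\end{Lemma}

\begin{proof}
We omit the index $n$ from $g$, $Y$, $F$ and $G$. Choose $s$ at which the maximum in \eqref{eq:signal} is at least $S_{g,1}(F,G)/2$. Let $\theta_{ij}$ be the mean of $h_s$ under the product of the laws of $Y_i$ and $Y_j$, and put $\tilde h_{ij}:=h_s(Y_i,Y_j)-\theta_{ij}$.

If the smallest gap between the indices $i,j,i',j'$ is $k\geq1$, then $|\E\tilde h_{ij}\tilde h_{i'j'}|\leq6\beta_n(k)$, by Proposition~\ref{prop:mixing}(1). For each $k\geq0$ there are at most $12n^3$ quadruples with smallest gap $k$. Hence $n^{-3/2}\sum_{i<j}c_{ij}(t)\tilde h_{ij}$ is bounded in $L^2$, uniformly in $n$ and $t$.

Let $x,y,z$ be obtained from $H_{F,F}(s)$, $H_{F,G}(s)$, $H_{G,G}(s)$ by subtracting their mean with weights $\tau^2$, $2\tau(1-\tau)$, $(1-\tau)^2$. Counting pairs gives $n^{-2}\sum_{i<j}c_{ij}(t)\theta_{ij}=\mu(t)+O(1/n)$ at the three points below, where
\[
\mu(\tau)=\tau(1-\tau)y,\quad\mu\Big(\frac\tau2\Big)=\frac\tau2\Big(\frac\tau2x+(1-\tau)y\Big),\quad\mu\Big(\frac{1+\tau}2\Big)=\frac{1-\tau}2\Big(\tau y+\frac{1-\tau}2z\Big).
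\]
These linear forms in $(x,y,z)$ are independent. So at one of the three points, $|\mu(t)|\geq c\max\{|y-x|,|z-y|\}\geq cS_{g,1}(F,G)/2$. At that point, \eqref{eq:cij} gives
\[
|e'_n(Y)(s,t)|\geq\frac c2\sqrt n\,S_{g,1}(F,G)-O_{\PP}(1).\qedhere
\]
\end{proof}

Let $\lambda:=(\log_2n)/(2\bar r+3)$, so that $2^{-\lambda(\bar r+1)}=n^{-\gamma_r}$ and $2^{\lambda/2}=n^{1/2-\gamma_r}$.

For part (2), let $g_n$ be the kernel obtained with all $L_j$ equal to $\lceil\lambda\rceil$. Then \eqref{eq:stability} with $j=1$ reads
\[
n^{\gamma_r}d_2(F_n,G_n)\leq C\big(\sqrt n\,S_{g_n,1}(F_n,G_n)+1\big).
\]
For part (1), let $g$ be the kernel obtained with $L_j=j^2$, and use \eqref{eq:stability} with $j=\lceil\sqrt\lambda\,\rceil$. We have $4^j2^{j^2/2}\leq C2^{\lambda/2+3\sqrt\lambda}$ and $2^{3\sqrt\lambda}\leq e^{1.2\sqrt{\log n}}$. Therefore
\[
n^{\gamma_r}d_2(F_n,G_n)\leq C\big(e^{1.2\sqrt{\log n}}\sqrt n\,S_{g,1}(F_n,G_n)+1\big).
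\]
In both cases, the assumption on $d_2(F_n,G_n)$ allows us to apply Lemma~\ref{lem:power}. Theorem~\ref{thm:upper} follows.

We finally record that, for i.i.d.\ data, no choice of kernels makes the process diverge.

\begin{Lemma}\label{lem:null}
If $X$ is i.i.d., then $\E\,T_\infty(e'_n(X))$ is bounded by an absolute constant, for every measurable kernel and every $n\geq2$.
\end{Lemma}

\begin{proof}
Let $U_{a,b}(s):=\sum_{a\leq i<j\leq b}(h_s(X_i,X_j)-H_{F,F}(s))$. By \eqref{eq:cij}, with $k=[nt]$,
\[
n^{3/2}|e'_n(X)(s,t)|\leq|U_{1,n}(s)|+|U_{1,k}(s)|+|U_{k+1,n}(s)|.
\]
Split the pairs into $n$ classes according to $i+j$ modulo $n$. Within a class, the $g(X_i,X_j)$ are i.i.d. If we order them by $j$, their contribution to $U_{1,k}$ is a partial sum. Proposition~\ref{prop:indep}(2) gives $\E\max_k\sup_s|U_{1,k}(s)|\leq Cn^{3/2}$. Ordering by decreasing $i$ gives the same bound for $U_{k+1,n}$.
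\end{proof}

\subsection{Proof of Corollaries~\ref{cor:level} and~\ref{cor:iff}}

Given a regular test, take the samples of Theorem~\ref{thm:lower}(1) for its kernel and its value of $R$. The Skorohod distance is at most the uniform distance. So \eqref{eq:invisible} and \cite[Theorem~1.3]{DGS} imply that $e'_n(Y^{(n)})\to W'$ in distribution. By the continuous mapping theorem, the power tends to $\PP\{\Psi(W')>c\}$.

Under \eqref{eq:moment}, use $R=\infty$ instead. The map $e\mapsto\sup_t(\int e(s,t)^2d\mu(s))^{1/2}$ is Lipschitz for $T_\infty$. Hence the integral statistic keeps the limit law found in \cite[Corollary~1.6]{DGS}. This proves Corollary~\ref{cor:level}.

We turn to Corollary~\ref{cor:iff}. When $X$ is i.i.d.\ and uniform, the samples of Corollary~\ref{cor:level} consist of independent observations, and $G_n=P_n\in\Pca_r$. If $\gamma\geq\gamma_r$, they satisfy $d(F,G_n)\geq n^{-\gamma}$ for large $n$, so (1) fails. If $\gamma<\gamma_r$, then $d(F,G_n)\geq n^{-\gamma}$ implies $d_2(F,G_n)\geq n^{-\gamma_r}e^{2\sqrt{\log n}}$ for large $n$. The kernel of Theorem~\ref{thm:upper}(1), the functional $\Psi=T_1$ and any large continuity point $c$ of the law of $T_1(W')$ then form a regular test which satisfies (1).

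\appendix
\section{Facts on Gaussian measures and on independent and mixing sequences}

The proofs rely on the following known results.

\begin{Proposition}\label{prop:gauss}
Let $\Gamma$ be the standard Gaussian measure on $\R^N$.
\begin{enumerate}
\item (\v Sid\'ak \cite{Sid}) For countably many slabs $K_i=\{\xi:|\langle\xi,z_i\rangle|\leq a_i\}$, we have $\Gamma(\bigcap_iK_i)\geq\prod_i\Gamma(K_i)$.
\item (Brascamp and Lieb \cite{BL}) Let $K$ be a compact convex set with $\Gamma(K)>0$, and let $\xi$ have the law $\Gamma(\,\cdot\mid K)$. Then $\operatorname{Var}\psi(\xi)\leq\E|\nabla\psi(\xi)|^2$ for every $\psi\in C^1(\R^N)$.
\end{enumerate}
\end{Proposition}

The first part of the next statement is Bernstein's inequality. The second follows from the inequality of Dvoretzky, Kiefer and Wolfowitz \cite{DKW} and Doob's maximal inequality.

\begin{Proposition}\label{prop:indep}
Let $\xi_1,\dots,\xi_m$ be independent real random variables.
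\begin{enumerate}
\item If they are centered and bounded by $b$, and the sum of their variances is at most $v$, then $\PP\{|\sum_i\xi_i|>\sqrt{2vx}+bx\}\leq2e^{-x}$ for all $x>0$.
\item If they have a common distribution function $H$, then, with an absolute constant $C$,
\[
\E\max_{k\leq m}\sup_{s\in\R}\Big|\sum_{i=1}^k\big(\ind\{\xi_i\leq s\}-H(s)\big)\Big|\leq C\sqrt m.
\]
\end{enumerate}
\end{Proposition}

The first fact below follows from the definition of $\beta$ by induction (see Yu \cite{Yu}). For the second, see Bradley \cite[Section~5]{Bra}.

\begin{Proposition}\label{prop:mixing}
Let $(X_i)$ be a sequence of random elements.
\begin{enumerate}
\item Let $I_1,\dots,I_m$ be sets of indices with $\min I_{a+1}-\max I_a\geq k$ for all $a<m$. The joint law of the blocks $(X_i)_{i\in I_a}$ is within $(m-1)\beta(k)$ of the product of their laws in total variation.
\item If $(\xi_i)$ is i.i.d.\ and independent of $(X_i)$, then the sequence of pairs $(X_i,\xi_i)$ has the same coefficients $\alpha(k)$ and $\beta(k)$, $k\geq1$, as $(X_i)$.
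\end{enumerate}
\end{Proposition}

\end{document}
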